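# On how much the complexity of a large-margin predictor must cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider predictors of a binary sequence that look at the last $k$ bits, with margin measured in the de Bruijn graph. Known error bounds add to the empirical margin error on $m$ bits a penalty of order at least $\sqrt{N/m}$, where $N$ is a covering number of the graph. We ask for the least penalty that a randomized rule for predicting the next bit can guarantee, in expectation, over stationary Markov environments of arbitrary order. For every integer margin $2\le\gamma\le k$, its order is

$$\frac1{\sqrt m}+\min\left\{\frac1\gamma,\ \frac{2^{k-2\gamma}}{\gamma^2m}\right\},$$

up to a factor $\ln^6\gamma$ in the last term. Thus complexity enters at rate $1/m$, with no mixing or noise assumption. The upper bound comes from a result on individual sequences: the minimax regret against the best margin error exceeds the minimax regret against the two constant predictors by an amount that is bounded in $m$.

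## 1 Introduction

Let $\{X_t\}$ be a stationary Markov chain with values $\pm1$, positive transition probabilities and unknown finite order. We call it the *environment*. Let $\mathcal H$ be the class of all binary functions of the last $k$ bits. Using the notion of width from [1], Ratsaby [12] assigns to each $h\in\mathcal H$ an empirical margin error $L_m^{(\gamma)}(h)$. He shows that with probability at least $1-\delta$, the prediction error of every $h$ satisfies

$$L(h)\le L_m^{(\gamma)}(h)+\xi. \tag{1}$$

The penalty $\xi$ has order $\tau\sqrt{(N_{\gamma/12}\ln(30k/\gamma)+\ln(1/\delta))/m}$. Here $N_\rho$ is a covering number of the de Bruijn graph, and $\tau$ depends on $k$ and on the mixing of the environment. The calibrated predictor of [12] minimizes the right side of (1). The covering term is its complexity, and its stability bound has the same square-root form. See also [13].

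We ask how small the gap between future error and best past margin error can be made by any rule. For integers $2\le\gamma\le k$, Theorem 10 gives the worst-case expected gap up to a factor $O(\ln^6\gamma)$. The role of complexity is taken by

$$\kappa:=2^{k-2\gamma}/\gamma^2, \tag{2}$$

whereas $N_{\gamma/12}\ge 2^{k-\gamma/12}/24$. Moreover, $\kappa$ does not multiply $1/\sqrt m$. It contributes a separate term of order $\min\{1/\gamma,\kappa/m\}$.

The closest results concern regret on individual sequences. Cover [4] found the minimax regret against the two constant predictors, which is asymptotic to $\sqrt{m/2\pi}$. Against the ordinary error of $\mathcal H$, which is the case $\gamma=1$, the regret has order $\sqrt{2^km}$ for large $m$ [5, 2]. Montasser, Shetty and Zhivotovskiy [9] study regret against the same kind of margin error as ours in general metric spaces. Their method, exponential weights over the labelings of a cover, gives $O(\sqrt{mN_{\gamma-1}})$ here. We show that for every $\gamma\ge2$ the regret is Cover's value plus $O(\kappa\ln^6\gamma+\gamma)$. Fast rates without noise conditions are also known when the learner may abstain at a discount [10]. Our learner never abstains. The gain comes from the fact that each label becomes part of the next state.

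Our lower bound applies to every rule, including the calibrated predictor. Our upper bound is attained by a different rule, which is randomized and uses more than the last $k$ bits. We do not claim that this rule is computationally efficient, or that (1) holds for all $h$ with the smaller penalty. Proofs are in the appendix.

## 2 Setup

Let $\mathbb S_k=\{-1,1\}^k$. Two states are adjacent if one is obtained from the other by deleting the first bit and appending a bit. Let $\mathsf d$ be the distance in this undirected de Bruijn graph, so $\mathsf d\le k$. Let $N_\rho$ be the least number of balls of radius $\rho$ that cover $\mathbb S_k$.

Throughout, $m\ge1$ and $2\le\gamma\le k$ are integers, and

$$D:=2\gamma-2,\qquad K:=k-D.$$

For a sequence $x=(x_{1-k},\dots,x_m)$, let $s_t:=(x_{t-k},\dots,x_{t-1})$ be the state from which $x_t$ is predicted. When $K\ge1$, let $w_t:=(x_{t-K},\dots,x_{t-1})$. The letters $c,C,C_1,C_2$, and the constants in $O(\cdot)$, are positive and absolute.

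With independent fair signs $\beta_t$, put

$$r_m:=\tfrac12\,\mathbb E|\beta_1+\dots+\beta_m|.$$

The second and fourth moments give $\sqrt{m/12}\le r_m\le\sqrt m/2$, and $r_m\sim\sqrt{m/2\pi}$.

## 3 Margin and separation

For $h:\mathbb S_k\to\{-1,1\}$, the *margin function* is

$$f_h(s):=h(s)\min\{\mathsf d(s,s'):h(s')\ne h(s)\},$$

where $\min\emptyset=\infty$. Since distances are integers, it suffices to consider integer margins. Define

$$L_m^{(\gamma)}(h):=\frac1m\sum_{t=1}^m\mathbb I\{x_tf_h(s_t)<\gamma\},\qquad \Lambda(x):=m\min_{h\in\mathcal H}L_m^{(\gamma)}(h).$$

Call $T\subseteq\{1,\dots,m\}$ *separated* if $\mathsf d(s_t,s_{t'})>D$ whenever $t,t'\in T$ and $x_t\ne x_{t'}$. The first part of the next lemma is the usual reduction of metric margin error to vertex cover, as in [6].

**Lemma 1.** *A set $T$ is separated if and only if some $h$ has $x_tf_h(s_t)\ge\gamma$ for all $t\in T$. Hence $\Lambda(x)=m-\max|T|$, where the maximum is over separated sets. If $T$ is separated, $t,t'\in T$ and $x_t\neq x_{t'}$, then*

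$$|t-t'|>D\qquad\text{and, when }K\ge1,\qquad w_t\ne w_{t'-D}. \tag{3}$$

**Lemma 2.** *Let $0\le\rho<k$ be an integer.*

*(a) A ball of radius $\rho$ has at most $24\cdot2^\rho$ states.*

*(b) Suppose the bits of $x$ are independent, each is either fair or constant, and the bits of $s_t$ are fair. If $|t-t'|>\rho$, then $\mathbb P(\mathsf d(s_t,s_{t'})\le\rho)\le24\cdot2^{\rho-k}$.*

The proofs are in section A.1.

## 4 Sequential predictor

A *sequential predictor* sees $x_{<t}=(x_{1-k},\dots,x_{t-1})$ and guesses $x_t$ by a random sign with mean $p_t\in[-1,1]$. Its expected number of mistakes is $\frac12\sum_{t=1}^m(1-p_tx_t)$.

**Definition 3.** *(Regret)* The minimax regret against the margin error is

$$R_m=R_m(k,\gamma):=\min_p\max_x\left(\frac12\sum_{t=1}^m(1-p_tx_t)-\Lambda(x)\right).$$

For short sequences we use a saturated counter, a predictor studied in [8].

**Lemma 4.** $R_m\le\sqrt m+m/\gamma$.

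For long sequences we pass to the adversary. A *strategy* fixes $s_1$ and, as a function of $x_{<t}$, declares each time $t\le m$ either *free* or *forced*. At a free time $x_t=\beta_t$. At a forced time $x_t$ is a prescribed function of $x_{<t}$. We continue the sequence past $m$ with free times. Let $\Phi$ be the number of forced times, and let $\varepsilon_t:=x_t\mathbb I\{t\text{ is free}\}$.

**Lemma 5.** *There is a strategy for which $2R_m\le\mathbb E[m-2\Lambda(x)-\Phi]$.*

The proofs are in section A.2.

## 5 Complexity of a margin predictor

In this section we fix a strategy and assume $K\ge1$. We describe a margin predictor by the signs that it uses along the sequence.

A *sign path* is a sequence $y_t\in\{-1,0,1\}$, $t\geq 1$, such that $y_t=0$ for $t>m$ and $y_ty_{t'}\ne-1$ whenever $|t-t'|\le D$. It *covers* $T$ if $y_t=x_t$ for all $t\in T$. We charge it for two kinds of times:

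- A time $t\le m+D$ is a *fault* if $y_t=0$, or if $t$ is forced and $y_t\ne x_t$.
- A time $t$ is *lost* if $y_t=x_t$ and $t\notin T$.

Let $\Delta$ be the number of faults plus the number of lost times. If $y$ covers $T$, then

$$2|T|-m-\Phi\le\sum_{t=1}^my_t\varepsilon_t-\Delta+D. \tag{4}$$

Indeed, a time $t\le m$ contributes $2\mathbb I\{t\in T\}-1-\mathbb I\{t\text{ is forced}\}$ to the left side. This is at most $y_t\varepsilon_t-1$ if $t$ is a fault or is lost, and it equals $y_t\varepsilon_t$ otherwise. There are $D$ faults after time $m$.

A *generator* is a procedure that outputs a sign path, choosing $y_t$ from $x_{<t}$ and a random seed that is independent of $x$. The *description length* of $y$ is

$$\ell(y):=-\ln\mathbb P(\text{the output is }y\mid x).$$

**Lemma 6.** *For each of the following bounds there is a generator such that, for every $x$, every separated set is covered by a sign path that satisfies the bound:*

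$$\text{(a)}\quad \ell(y)\le2^k,\qquad\qquad\text{(b)}\quad\ell(y)\le1+\frac{4\cdot2^K}{D^3}+\frac{7\ln D}{D}\,\Delta.$$

The proof is in section A.3.

Next we approximate a sign path by predictors of shorter memory. Where the sequence is nearly fair, two passages with the same recent bits may merge, so by (3) it is costly to give them opposite signs. Where the sequence is not nearly fair, the forced bits dictate the sign.

Fix a real $M\ge4$ and an integer $0\le j\le K$. The *context* $u_t$ consists of the last $K-j$ bits before time $t$. The *window* of $t$ is $\{t,\dots,t+j\}$. Call $t$ *quiet* if, given $x_{<t}$, its window contains a forced time with probability at most $1/(8M)$.

If $t$ is not quiet, fix a sign $\sigma_t$, depending only on $x_{<t}$, such that the window contains a forced bit equal to $\sigma_t$ with conditional probability at least $1/(16M)$. For a *table* $g:\{-1,1\}^{K-j}\to\{-1,1\}$, put

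$$z_t^{j,g}:=\begin{cases}g(u_t)&\text{if $t$ is quiet,}\\ \sigma_t&\text{otherwise.}\end{cases}$$

**Lemma 7.** *Fix a generator. There is a random variable $U_j\ge0$ with $\mathbb EU_j\le4$ and the following property. For every separated $T$ and every sign path $y$ that covers it, some table $g$ satisfies*

$$\#\{t\le m:y_t\ne z_t^{j,g}\}\le C_1M(j+1)^2\left(\Delta+\ell(y)+2^{K-j}+\frac{2^K}{M^2}+U_j\right). \tag{5}$$

The proof is in sections A.4 and A.5. At $j=K$ only the two constant tables remain, which is how Cover's value enters the main result.

## 6 Stability of a prediction rule

A *rule* is a possibly randomized map from the sample $X_{1-k},\dots,X_m$ to a guess $\hat X_{m+1}$. We measure its stability by comparing its future error with the best margin error in the past, as the criterion (1) does. This differs from the two-sample discrepancy of [12], which uses a margin on the future sample too.

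**Definition 8.** *(Optimal discrepancy)* Let

$$\Psi_m:=\inf_{\text{rules}}\ \sup_{\text{environments}}\left(\mathbb P(\hat X_{m+1}\ne X_{m+1})-\mathbb E\min_{h\in\mathcal H}L_m^{(\gamma)}(h)\right).$$

The next lemma is the standard conversion of a sequential predictor by stationarity, used for instance in [7].

**Lemma 9.** *We have $\Psi_m\le R_m/m$. A single rule attains this bound for all stationary binary processes.*

The proof is in section A.2.

## 7 Main result

**Theorem 10.** *Let $2\le\gamma\le k$ and $m\ge1$ be integers, and let $\kappa$ be as in (2). Then*

$$\max\left\{r_m,\ c\min\left\{\frac m\gamma,\kappa\right\}\right\}\ \le\ m\Psi_m\ \le\ R_m\ \le\ r_m+C\left(\kappa\ln^6\gamma+\gamma\right). \tag{6}$$

*Consequently, after adjusting the constants,*

$$c\left(\frac1{\sqrt m}+\min\left\{\frac1\gamma,\frac\kappa m\right\}\right)\le\Psi_m\le\frac{R_m}m\le C\left(\frac1{\sqrt m}+\min\left\{\frac1\gamma,\frac{\kappa\ln^6\gamma}m\right\}\right). \tag{7}$$

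The upper bound in (6) is proved in section A.6 and the lower bound in section A.7. For (7), combine (6) with Lemma 4, and note that $\gamma\le\sqrt m$ or $m/\gamma\le\sqrt m$.

When $\kappa\ge\gamma$, the discrepancy passes through three ranges after $m=\gamma^2$:

- Up to $m=\gamma\kappa$, it stays at order $1/\gamma$.
- Up to $m=\kappa^2$, it has order $\kappa/m$, within the logarithmic factor.
- Once $m$ is much larger than $\kappa^2\ln^{12}\gamma$, it is $(1+o(1))/\sqrt{2\pi m}$. Here even the leading constant is independent of $k$.

Put $m_0:=2^{K-13}/D$, which has order $\gamma\kappa$. For $m\le m_0$ the lower bound uses only a fair coin. For larger $m$ it uses an environment of order up to $m+k$. The fair-coin case limits any improvement of (1), even one whose penalty depends on the environment.

**Corollary 11.** *Let the environment be a fair coin and let $m\le m_0$. If $\xi\ge0$ is a number such that (1) holds for all $h$ with probability at least $1-\delta$, then $\xi+\delta\ge c/\gamma$.*

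The proof is at the end of section A.7.

**Remark 12.** The margin need not be chosen in advance. Exponential weights over at most $k$ predictors, with losses in $[0,1]$, has regret at most $\sqrt{(m/2)\ln k}$ ([3], Theorem 2.2). Apply it to the optimal sequential predictors for $\gamma=2,\dots,k$, and convert as in Lemma 9. In every stationary environment, the resulting rule has error at most

$$\mathbb E\min_{2\le\gamma\le k}\ \min_{h\in\mathcal H}\left(L_m^{(\gamma)}(h)+\frac{R_m(k,\gamma)}m\right)+\sqrt{\frac{\ln k}{2m}}.$$

## 8 Conclusions

For integer margins $2\le\gamma\le k$, we have found the minimax expected discrepancy between future error and past margin error, up to a factor $O(\ln^6\gamma)$. For each fixed margin the bounds match in both $m$ and $k$. Complexity has an unavoidable cost, but this cost is an additive number of mistakes that stays bounded as the sequence grows. Whether the logarithmic factor is needed, and whether an efficient rule attains (6), remain open.

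## A Proofs

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* The condition $x_tf_h(s_t)\ge\gamma$ says that $h=x_t$ on the ball of radius $\gamma-1$ about $s_t$. Such conditions are compatible exactly when balls with different labels are disjoint, that is, when their centers are more than $D$ apart.

The first part of (3) follows from $\mathsf d(s_t,s_{t'})\le|t-t'|$. For the second, $w_{t'-D}$ consists of the first $K$ bits of $s_{t'}$. If it equals $w_t$, then $D$ shifts take $s_t$ to $s_{t'}$. ∎

*Proof of Lemma 2.* View a walk of length at most $\rho$ as a frame of $k$ cells that moves along a tape. A cell is rewritten whenever it enters the frame. Suppose the displacement ranges over $[-b,a]$ and ends at $e$, and put $\lambda=a+b$. Then $k-\lambda$ cells never leave the frame, so the triple $(a,b,e)$ allows at most $2^\lambda$ final states.

If the walk reaches $-b$ before $a$, its length is at least $b+\lambda+(a-e)$. Hence $b$ and $a-e$ both lie in $[0,\rho-\lambda]$. The other order is symmetric. So at most $2(\rho-\lambda+1)^2$ triples have a given $\lambda$, and

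$$\sum_{(a,b,e)}2^\lambda\le2^{\rho+1}\sum_{i\ge0}(i+1)^22^{-i}=24\cdot2^\rho.$$

This proves (a).

For (b), a walk from $s_t$ to $s_{t'}$ with a given triple requires $x_i=x_{i+\theta}$ for $k-\lambda$ specified indices $i$ of $s_t$, where $\theta=t'-t-e\ne0$. Expose the bits in the direction in which $x_{i+\theta}$ precedes $x_i$. Each equation then holds with conditional probability $1/2$. Summing $2^{\lambda-k}$ over the triples proves (b). ∎

### A.2 Lemmas 4, 5 and 9

Twice the regret on a sequence $x$ equals $m-2\Lambda(x)-\sum_tp_tx_t$.

*Proof of Lemma 4.* Let $b=\min\{\gamma-1,\lceil\sqrt m\rceil\}$. Keep a queue of at most $b$ times, all carrying the same bit, and start with it empty. If $x_t$ is opposite to the bit of a nonempty queue, remove the oldest time and match it with $t$. Otherwise append $t$, and discard the oldest time if the length now exceeds $b$. Let $Q_t$ be the length of the queue multiplied by its bit, and predict $p_t=Q_{t-1}/b$.

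While a time waits in the queue, every step removes an entry ahead of it or adds one behind it. Each of these happens at most $b-1$ times. So matched times are at most $2b-1\le D$ apart, and by (3) a separated set omits one time of each matched pair. If there are $n_0$ discards, it follows that $m-2\Lambda\le n_0+|Q_m|$.

At a discard, $p_tx_t=1$ and $Q_t=Q_{t-1}$. At any other step, $p_tx_t=(Q_t^2-Q_{t-1}^2-1)/(2b)$. Therefore

$$m-2\Lambda-\sum_tp_tx_t\le|Q_m|-\frac{Q_m^2}{2b}+\frac m{2b}\le\frac b2+\frac m{2b}\le2\sqrt m+\frac{2m}\gamma.\qquad∎$$

*Proof of Lemma 5.* We use backward induction, as in [4]. On complete sequences put $V=m-2\Lambda$. If the two extensions of $x_{<t}$ have values $V_+$ and $V_-$, put

$$V(x_{<t})=\max\{(V_++V_-)/2,\ V_+-1,\ V_--1\}.$$

Let $p_t$ be the point of $[-1,1]$ nearest to $(V_+-V_-)/2$. Then $V(x_{\le t})-p_tx_t\le V(x_{<t})$ for both values of $x_t$. Summing over $t$ gives $2R_m\le\max_{s_1}V(s_1)$.

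Start from a maximizing $s_1$. Let $t$ be free, forced to $1$, or forced to $-1$, according to which of the three terms attains the maximum. For this strategy $V(s_1)=\mathbb E[m-2\Lambda-\Phi]$. ∎

*Proof of Lemma 9.* Choose $t$ uniformly in $\{1,\dots,m\}$. Give the last $k+t-1$ bits of the sample to an optimal sequential predictor, and output its guess for time $t$. By stationarity, the error probability equals that predictor's expected fraction of mistakes on the sample. This is at most $(\mathbb E\Lambda+R_m)/m$. ∎

### A.3 Lemma 6

For (a), draw $h$ uniformly from $\mathcal H$. For $t\le m$, output $h(s_t)$ if $|f_h(s_t)|\ge\gamma$, and $0$ otherwise. States with opposite nonzero outputs are more than $D$ apart, so this is a sign path. By Lemma 1 some $h$ gives a path that covers $T$, and $\ln|\mathcal H|\le2^k$.

For (b) we adapt the random switching prior of [14]. Let $\alpha=D^{-3}$. Draw two sets $W^+,W^-\subseteq\{-1,1\}^K$, including each word in each set independently with probability $\alpha$. Draw a uniform initial value of a current sign $\sigma$. At a time $t\le m$ that is not in a pause, act as follows:

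- If $w_t\notin W^\sigma$, output $\sigma$.
- If $w_t\in W^\sigma$, output $0$ and toss a coin with success probability $\alpha$. On success, pause: output $0$ through time $t+D-1$, and resume at $t+D$ with the opposite sign.

The output is always a sign path.

Given a separated $T$, let $t_1<\dots<t_n$ be the elements of $T$ whose bit differs from that of the preceding element. By (3), $t_i-D$ comes strictly after that preceding element. Consider the event that

- the initial sign is the bit of the first element of $T$, if there is one;
- $W^\sigma=\{w_{t_i-D}:x_{t_i}=-\sigma\}$ for both signs $\sigma$;
- the tosses succeed exactly at the times $t_i-D$.

By induction on $i$, a coin is indeed tossed at each $t_i-D$, and the generator resumes at $t_i$ with sign $x_{t_i}$. So at every $t\in T$ it is not in a pause and has current sign $x_t$. Also $w_t\notin W^{x_t}$ by (3). Hence the output $y$ covers $T$.

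Every toss occurs at a fault, and the pauses contain $nD$ faults. So there are at most $\Delta$ tosses, and $n\le\Delta/D$. The event has probability at least $\frac12\alpha^{2n}(1-\alpha)^{2^{K+1}+\Delta}$. Since $-\ln(1-\alpha)\le2\alpha$,

$$\ell(y)\le\ln2+4\alpha2^K+\left(2\alpha+\frac{6\ln D}D\right)\Delta.$$

Finally, $2\alpha\le(\ln D)/D$ because $D\ge2$. ∎

### A.4 Deviation inequalities

The path $y$ and the tables will be chosen after $x$ is seen. The following weighted union bound allows this.

Let $F(x,y,g)$ be a statistic, with $g$ in a finite set $\mathcal G$. Write $y^\omega$ for the output of the generator with seed $\omega$. Suppose that $\mathbb Ee^{F(x,y^\omega,g)}\le1$ for every fixed $\omega$ and $g$. Put $U=|\mathcal G|^{-1}\sum_g\mathbb E_\omega e^{F(x,y^\omega,g)}$. Then $\mathbb EU\le1$, and since $\ln U\le U$,

$$F(x,y,g)\le\ell(y)+\ln|\mathcal G|+U\qquad\text{for all }y\text{ and }g. \tag{8}$$

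If $F$ does not involve $y$, the term $\ell(y)$ is omitted.

We often apply (8) to *trials of length $J$ and probability $p$*. This means that the following hold for each fixed $\omega$ and $g$. Whether a trial starts at $t$ is determined by $x_{<t}$. Its success is determined by $x_{<t+J}$. Given $x_{<t}$, it succeeds with probability at least $p$.

Since $e^{p/2}(1-p+p/e)\le1$, the trials in one residue class modulo $J$ satisfy $\mathbb E\exp(\frac p2\#\text{trials}-\#\text{successes})\le1$. By Hölder's inequality, (8) applies to $F=\frac1J(\frac p2\#\text{trials}-\#\text{successes})$, counted over all classes. Thus

$$\frac p2\,\#\text{trials}\le\#\text{successes}+J\left(\ell(y)+\ln|\mathcal G|+U\right). \tag{9}$$

### A.5 Lemma 7

Put $J=j+1$. We apply (9) four times. Let $U_j$ be the sum of the four resulting variables $U$, and put

$$\Gamma:=\Delta+\ell(y)+2^{K-j}+U_j.$$

We use three observations.

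(i) If $y_t\neq0$ and the window of $t$ has no fault, then $y$ is constant on that window. Otherwise its first change would be to $0$, at a time at most $m+1$.

(ii) At most $J\Delta$ windows contain a fault.

(iii) Let $t$ be quiet and condition on $x_{<t}$. Let $\sigma$ be a sign and $B$ a set of words of length $K$ that begin with $u_t$. Then $w_{t+j}\in B$ and $x_{t+j}=\sigma$ with probability at least $|B|2^{-j-1}-1/(8M)$. This holds because $w_{t+j}=(u_t,x_t,\dots,x_{t+j-1})$, and $x$ agrees with $\beta$ on a window that has no forced time.

**Times that are not quiet.** Let $n_1$ count the times $t$ that are not quiet and have $y_t=-\sigma_t$. Regard each as a trial that succeeds if its window has a fault. By (i), a forced bit equal to $\sigma_t$ in the window implies success. So (9) with $p=1/(16M)$, together with (ii), gives

$$n_1\le32MJ\Gamma. \tag{10}$$

**Probes and batches.** A quiet time $t$ with $y_t\ne0$ has *type* $(u_t,y_t)$. Scan these times in increasing order. Make $t$ a *probe* unless it lies in the window of an earlier probe of the same type. Probes of one type therefore have disjoint windows.

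Let $q=\lceil2^j/M\rceil$. Each type fills a sequence of *batches*, numbered $1,2,\dots$. A batch is a set of words. When it has $q$ words it is full, and the next batch becomes current.

A probe $t$ of type $(u,\sigma)$ makes a *mark* at time $t+j$ if $y_{t+j}=x_{t+j}=\sigma$ and $w_{t+j}$ is not in its current batch. The word $w_{t+j}$ is then added to that batch.

For $i\ge1$, the *target* of batch $i+1$ of type $(u,\sigma)$ is batch $i$ of type $(u,-\sigma)$. A mark is a *hit* if its word already lies in the target of its batch. A probe is *aimed* if, when it starts, its current batch has a full target and contains at most $q/2$ words of that target. Let $n_H$ be the number of hits and $n_A$ the number of aimed probes.

**Hits.** For a hit of sign $\sigma$ at time $t'$, start a trial of length $1$ at $t'+D$. It succeeds if $t'+D$ is a fault or $x_{t'+D}=\sigma$. We have $y_{t'+D}\in\{0,\sigma\}$. So success is certain at a forced time, and has probability at least $1/2$ at a free time.

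Let $t''$ be the time of the mark that put the same word into the target. Then $w_{t''}=w_{t'}$ and $y_{t''}=x_{t''}=-\sigma$. If the trial succeeds and $t'+D$ is not a fault, then $y_{t'+D}=x_{t'+D}=\sigma$. By (3), $t''$ and $t'+D$ cannot both lie in $T$, so one of them is lost.

Different hits have different times $t'$. They also have different times $t''$, because a batch is the target of only one batch and the words in a batch are distinct. Hence there are at most $2\Delta$ successes, and (9) gives

$$n_H\le8\Gamma. \tag{11}$$

**Aimed probes.** Regard an aimed probe as a trial that succeeds if it makes a hit or its window has a fault. At least $q/2$ target words are outside its current batch, and that batch does not change before the end of the window. By (i) and (iii), the probability of success is at least $1/(4M)-1/(8M)=1/(8M)$. So (9), (ii) and (11) give

$$n_A\le16M(n_H+J\Gamma)\le144MJ\Gamma. \tag{12}$$

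**Marks.** For each context $u$, let $g(u)$ be a sign $\sigma$ for which type $(u,\sigma)$ has the most marks. Let $n(u)$ be the number of marks of type $(u,-g(u))$. Both types fill at least $a=\lfloor n(u)/q\rfloor$ batches.

Fix $1\le i<a$, and consider the type that fills its batch $i$ later. Every probe that contributes to its batch $i+1$ starts after the target is full. So either all $q$ marks of this batch come from aimed probes, or more than $q/2$ of them are hits. In both cases, $q$ is at most the number of aimed probes of the batch plus twice its number of hits.

Sum over $i$ and $u$, and use $n(u)\le(a+1)q$. By (11) and (12),

$$\sum_un(u)\le2q\,2^{K-j}+n_A+2n_H=O\left(\frac{2^K}M+MJ\Gamma\right). \tag{13}$$

**Quiet times.** For an arbitrary fixed table $g'$, regard the probes with $y_t=-g'(u_t)$ as trials. Such a trial succeeds if it makes a mark or its window has a fault. A current batch has fewer than $2^j/M$ words. By (i) and (iii), the probability of success is at least $\frac12(1-1/M)-1/(8M)\ge1/4$.

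Apply (9) with $\mathcal G$ the set of all tables, so that $\ln|\mathcal G|\le2^{K-j}$, and then take $g'=g$. The number $n_P$ of probes with $y_t=-g(u_t)$ satisfies

$$n_P\le8\sum_un(u)+8J\Gamma. \tag{14}$$

Every quiet time with $y_t=-g(u_t)$ lies in the window of one of these probes. At most $\Delta$ times $t\le m$ have $y_t=0$. So the left side of (5) is at most $\Delta+n_1+Jn_P$. By (10), (13) and (14), this is $O(MJ^2\Gamma+J2^K/M)$, which proves (5). ∎

### A.6 The upper bound in Theorem 10

If $K\le0$, all times in a separated set carry the same bit. Then $\Lambda$ is the number of mistakes of the better constant predictor, and the minimax regret against it is $r_m$ [4].

Assume now that $K\ge1$. Take the strategy of Lemma 5, a generator from Lemma 6, and $M\ge4$. Let $T$ be a largest separated set, and let $y$ be the covering path from Lemma 6. We chain over the length of the context, and use the term $-\Delta$ in (4) to absorb the variances. Chaining for individual sequences appears in [2], and chaining with a negative offset in [11].

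Let $j_0=\min\{K,\lceil4\log_2M\rceil\}$. For $j_0\le j\le K$, let $z^j$ be the approximation from Lemma 7, and let $\mu_j$ be the left side of (5). Put $z^{j_0-1}=y$, $\mu_{j_0-1}=0$, and

$$\eta_j:=\frac1{16C_1M(j+1)^2(j-j_0+1)^2}.$$

If each $v_t\in[-2,2]$ is determined by $x_{<t}$, then the inequality $\cosh a\le e^{a^2/2}$ gives

$$\mathbb E\exp\left(\eta\sum_{t=1}^mv_t\varepsilon_t-2\eta^2\#\{t\le m:v_t\ne0\}\right)\le1.$$

Apply (8) to this statistic with $v=z^{j-1}-z^j$ and $\eta=\eta_j$. For $j=j_0$ the union is over paths and tables. For $j>j_0$ it is over pairs of tables only. We obtain variables $U_j'\ge0$ with $\mathbb EU'_j\le1$ such that

$$\sum_{t=1}^m(z_t^{j-1}-z_t^j)\varepsilon_t\le2\eta_j(\mu_{j-1}+\mu_j)+\frac{\ell(y)\mathbb I\{j=j_0\}+3\cdot2^{K-j}+U'_j}{\eta_j}. \tag{15}$$

Since $\eta_j$ decreases in $j$, Lemma 7 gives

$$\sum_j2\eta_j(\mu_{j-1}+\mu_j)\le4\sum_j\eta_j\mu_j\le\sum_j\frac{\Delta+\ell(y)+2^{K-j}+2^K/M^2+U_j}{4(j-j_0+1)^2}.$$

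The total coefficient of $\Delta+\ell(y)$ here is at most $\pi^2/24<1/2$. Also $1/\eta_{j_0}=O(M\ln^2M)$. Since $2^{K-j_0}\le1+2^K/M^4$,

$$\sum_j\frac{2^{K-j}}{\eta_j}=O\left(2^{K-j_0}M\ln^2M\right)=O\left(\frac{2^K}{M^2}+M\ln^2M\right).$$

The same bound covers the expected contributions of $U_j$ and $U_j'$, because $2^{K-j}\ge1$.

Sum (15) over $j$ and insert the result in (4). For some $C_2\ge1$,

$$m-2\Lambda-\Phi\le Z+Y+D+C_2M(\ln^2M)\,\ell(y)-\frac\Delta2. \tag{16}$$

Here $Y$ is a random variable with $\mathbb EY\le C_2(2^K/M^2+M\ln^2M)$, and $Z$ is the larger of the two sums $\sum_{t\le m}z_t^{K,g}\varepsilon_t$ for $g=\pm1$.

**The last level.** The times that are not quiet at level $K$ contribute the same mean-zero term to both sums. Hence $\mathbb EZ=\mathbb E|Z_m|$, where $Z_t$ is the sum of $\varepsilon_i$ over the times $i\le t$ that are quiet at level $K$.

The function $\varphi_n(a)=\mathbb E|a+\beta_1+\dots+\beta_n|$ is nondecreasing in $n$. Given the past, $Z_t$ either stays fixed or takes a fair step. So $\varphi_{m-t}(Z_t)$ is a supermartingale, and $\mathbb EZ\le\varphi_m(0)=2r_m$.

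**The choice of $M$.** Let $M^*=D/(14C_2\ln^3D)$, which is at most $D$.

If $M^*\ge4$, take $M=M^*$ and generator (b). Then $C_2M\ln^2M\le D/(14\ln D)$, so

$$C_2M(\ln^2M)\,\ell(y)\le D+\frac{2^K}{D^2}+\frac\Delta2.$$

The terms in $\Delta$ cancel in (16). Taking expectations and using Lemma 5, we get

$$2R_m\le2r_m+O\left(\frac{2^K\ln^6D}{D^2}+D\right).$$

If $M^*<4$, then $D$ is bounded by an absolute constant. Take $M=4$ and generator (a). Then $\ell(y)\le2^D2^K=O(2^K)$, and the same bound follows.

Since $\gamma\le D\le2\gamma$ and $2^K=4\cdot2^{k-2\gamma}$, this is the upper bound in (6). ∎

### A.7 The lower bound in Theorem 10

Define the *advantage* over the constant predictor $1$ by

$$A(x):=\#\{1\le t\le m:x_t=-1\}-\Lambda(x)=\max|T|-\#\{1\le t\le m:x_t=1\}\ge0.$$

Suppose that in some environment every transition to $1$ has probability at least $1/2$. Then every rule errs with probability at least $\mathbb P(X_1=-1)$, so

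$$m\Psi_m\ge\mathbb EA. \tag{17}$$

For the fair coin, the two constant predictors already give $\mathbb EA\ge r_m$.

Since $m_0/D$ has order $\kappa$, it remains to find such an environment with $\mathbb EA\ge c\min\{m,m_0\}/D$. If $\min\{m,m_0\}<100D^2$, then $\min\{m,m_0\}/D\le10\sqrt m$, and the fair coin suffices. So assume $\min\{m,m_0\}\ge100D^2$. Then $K\ge1$ and $k=13+\log_2(m_0D)+D\le m_0$. Put $n=\lfloor\min\{m,m_0\}/2\rfloor$.

**Claim.** *Suppose the bits of $x$ are independent and fair on an interval of length at most $2m_0$, and equal to $1$ elsewhere. Suppose also that $x_t$ and the bits of $s_t$ are fair for all $t$ in an interval $I\subseteq\{1,\dots,m\}$ of length $n$. Then $\mathbb EA\ge n/(196D)$.*

To prove the claim, place $\lfloor n/(49D^2)\rfloor\ge n/(98D^2)$ disjoint blocks in $I$. Each consists of a core of length $48D^2$ with a buffer of length $D$ on either side. Start from $T=\{1\le t\le m:x_t=1\}$ and change it in three steps.

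1. In each core whose bits have a negative sum, replace the times with bit $1$ by those with bit $-1$. The expected gain per block is $r_{48D^2}\ge2D$.
2. Remove all buffer times. The expected loss per block is $D$.
3. Remove every core time $t$ for which some $t'\in\{1,\dots,m\}$ has $|t-t'|>D$ and $\mathsf d(s_t,s_{t'})\le D$.

In step 3, at most $2m_0+k-1$ of the states $s_{t'}$ contain a fair bit, and all the others equal the all-ones state. So for each $t$ a union bound needs at most $3m_0$ terms. By Lemma 2(b), the expected loss per block is at most

$$48D^2\cdot3m_0\cdot24\cdot2^{-K}=\frac{3456}{8192}\,D<\frac D2.$$

After step 2, times in $T$ with opposite bits are more than $D$ apart in time. So after step 3 the set $T$ is separated. The net expected gain is at least $D/2$ per block, which proves the claim.

If $m\le m_0$, the claim applies to the fair coin, because $m+k\le2m_0$. With (17), this finishes that case.

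If $m>m_0$, consider the following stationary process. Stretches of length $n+k$ recur with period $2(m+k)\le4m$ and a uniformly random phase. The bits are independent and fair in the stretches, and equal to $1$ elsewhere. The sample meets at most one stretch. With probability at least $(m-n+1)/(4m)\ge1/8$, the last $n$ positions of a stretch lie in $\{1,\dots,m\}$. For each such phase the claim applies.

Take the equal mixture of this process and the fair coin. Let the environment be the stationary Markov chain of order $m+k$ that has the same law as the mixture on $m+k+1$ consecutive bits. Its probabilities of transition to $1$ lie in $[1/2,1)$. Since $A\ge0$ always, $\mathbb EA\ge n/(16\cdot196D)$. Now (17) completes the proof. ∎

*Proof of Corollary 11.* For the fair coin, $L(h)=1/2$ for every $h$. So $1/2-\Lambda/m$ is at most $\xi$ with probability at least $1-\delta$, and it is always at most $1/2$. Its expectation is $\mathbb EA/m$, which we have just shown to be at least $c/\gamma$ when $m\le m_0$. ∎
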